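# UNBOUNDED SOLUTION PATHS OF RANDOM PIECEWISE LINEAR EQUATIONS ON SUBDIVIDED TRIANGULATIONS OF THREE-SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns two piecewise linear equations in three unknowns, specified by independent random integer labels on the vertices of a triangulation. Eaves and Scarf [3] showed that the solutions of such a system form disjoint paths and loops, consistently oriented by an index. In their applications the boundary conditions force a path to exist. If the labels are identically distributed throughout space there is no boundary, and the expected index sum across every surface is zero. It is then not clear that the solution set contains anything but loops. We prove that every periodic triangulation of $R^3$ has a periodic subdivision on which it almost surely contains unbounded paths.

The three-label model was used for cosmic strings by Vachaspati and Vilenkin [14] and is now called tricolor percolation (see Nahum and Chalker [10]). Sheffield and Yadin [13] studied it on the tessellation by truncated octahedra. They proved that long paths occur for some label probabilities, and asked whether infinite ones occur. As far as we know, infinite paths had not been established for independent, identically distributed labels on any periodic triangulation of $R^3$. Our subdivision is specially constructed and very large, and we do not settle the question for their tessellation itself.

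Related results are known for other models. Unbounded zero sets of a single Gaussian equation are obtained in [2]. Infinite cycles in the interchange process were found by Elboim and Sly [5] in dimensions $d\ge5$, and recently for $d\geq 3$ in [15]. Elboim, Gloria and Hernández [4] follow the Lorentz mirror walk for long finite times. We do not use these results.

The proof has two parts. Sections 3 to 6 give a criterion, to be checked at a single scale, for a random system of paths to contain an infinite one. It requires no symmetry and no estimate of the speed of a path. Its main tool adapts the randomized Gaussian elimination of Kyng and Sachdeva [7], with a trace potential of the kind used by Lee and Sun [8]. The counting of rare bad regions follows the multiscale method of Fröhlich and Spencer [6]. Section 7 constructs the subdivision. There the fluctuations of the index sum, whose mean is zero, provide the large parameter that the criterion needs.

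## 2. Random Labellings of a Triangulation

Let $T$ be a locally finite rectilinear triangulation of $R^3$, invariant under $Z^3$. Give each vertex a label $j\in\{0,1,2\}$, send it to $e^{2\pi ij/3}\in R^2$, and extend linearly to a map $F:R^3\to R^2$. No edge contains a zero of $F$. A triangle contains one exactly when its labels are distinct, and we then call it a *door*.

We use the following facts from [3, Theorems 3.3, 5.4 and 5.6]. The set $F^{-1}(0)$ is a disjoint union of loops and doubly infinite paths. These can be oriented so that each door is crossed in the direction determined by the cyclic order of its labels. As many curves enter a bounded polyhedron as leave it.

Assign to each directed edge the increment $-1$, $0$ or $1$ congruent modulo 3 to its change of label. The signed number of doors in a triangulated disc, its *flux*, is one third of the sum of the increments around its boundary.

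**2.1. [Theorem]** For every such $T$ and every $p_0>0$ there is a $Z^3$-invariant rectilinear subdivision $T'$ with the following property. If the labels of $T'$ are independent and identically distributed, and each label has probability at least $p_0$, then $F^{-1}(0)$ almost surely contains a doubly infinite path. The doors on such paths have positive density.

Thus complementary pivoting, begun at a suitable door of $T'$, has a positive probability of never returning.

## 3. A Criterion for Unbounded Paths

We use the maximum norm on $Z^3$ and write $B(z,r)$ for its balls. Put
$$a=10^{-3},\qquad A=10^9,\qquad \beta=2000A^2,\qquad m_0=100\beta .$$
Choose $m$ large, and put $\kappa=a/(10m)$ and $\eta=\kappa/20$. Then choose $m_1$, $D$ and $n$ sufficiently large, in that order. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on anything chosen before $n$. Real numbers used as integers are rounded.

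**3.1. [Definition]** A *path system* is a family of cyclic or doubly infinite sequences in $Z^3$. Consecutive points are within distance $n$, and each point is visited at most $n^7$ times in all. A *switch* is a set of $D$ visits to one point, different switches being disjoint. Its *setting* is the bijection joining its $D$ arrivals to its $D$ departures. In a random system, a set $V$ of switches is *free* if, given $V$ and all the data except their settings, these settings are independent and uniform.

We shall reveal the settings gradually, and show that the graph of the switches still free keeps large girth and a three-dimensional Poincaré inequality. Rare regions where this fails are set aside until the scale is much larger than they are.

At a *scale* $g\ge\sqrt n$ put
$$\rho=g^2,\qquad R=g^{100},\qquad K=g^\kappa,\qquad h=\lfloor a\log g/\log 2D\rfloor .$$
Primes denote the corresponding values at the next scale $g'=gK$.

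A *state* consists of a free set $V$, a region $Z\subset Z^3$ containing no switch of $V$, and a set of points of $Z$ called *pins*. Every point of $Z$ must have a pin within distance $3\rho$, and at least $g^{1/A}$ pins within distance $g^3$. The *holes* are the classes of $Z$ under chains with steps at most $g^5$. Switches of $V$ and pins are called *anchors*.

The graph $G[V]$ has the switches of $V$ and the holes as vertices. Its edges are the pieces of path between consecutive visits to $V\cup Z$. It does not depend on the settings in $V$. Connectedness and cycles refer to the undirected multigraph, and *rank* means the number of independent cycles.

Let $f$ be a function on the vertices, taking at a pin the value of its hole. Let $u$ be a function on the lattice. For a cube $B$ define
$$E_B(f)=\sum_{\text{edges }xy\text{ lying in }B}(f(x)-f(y))^2,$$
$$Q_B(f,u)=\sum_{\text{anchors }x\in B}(f(x)-u(x))^2+n\sum_{\text{lattice edges in }B}|\nabla u|^2 .$$
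We say that $I(r,\lambda)$ holds at $z$ if for every $f$ there is a $u$ with $Q_{B(z,r)}(f,u)\le\lambda E_{B(z,2r)}(f)$.

**3.2. [Definition]** A state is *regular* at $z$, at scale $g$, if the following hold.

(R1) There is an anchor within distance $\rho$ of $z$. Every piece of path in $B(z,R)$ that meets $V\cup Z$ at most at its ends has diameter at most $\rho$.

(R2) Every cycle of $G[V]$ that lies in $B(z,R)$ and avoids the holes has more than $h$ edges.

(R3) $B(z,(g/n)^{1/3})$ contains at most $ng^\eta$ switches of $V$.

(R4) $I(R,g^\eta)$ holds at $z$.

**3.3. [Theorem]** Let a random path system and a free set $V_0$ be determined, at each point, by independent variables attached to the lattice points within distance $n^{100}$. Suppose that the state $(V_0,Z=\emptyset)$ is regular at scale $n$, at each point, with probability at least $1-n^{-1000A}$. Then with probability at least $1/2$ some path is infinite.

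A ball of radius $g^{120}$ contains fewer than $g^{400}$ points and visits. We use this in union bounds without comment.

## 4. Estimates for the Energy

In this section (R3) is assumed at all the points concerned. Transience of the lattice enters through the first lemma.

**4.1. [Lemma]** Let $c$ be the mean of $u$ on a cube $B$, and let $Q=Q_B(f,u)$.

(i) If $S$ is a set of at most $g^{1/3}$ switches of $V$ in $B$, then $\sum_S(f-c)^2\le Cg^\eta Q$.

(ii) If $f=c'$ at anchors occupying $j$ distinct points of $B$, then $(c'-c)^2\le Cj^{-1/3}Q$.

*Proof.* By reflection, a cutoff and the Poincaré inequality, $u-c$ extends from $B$ to a finitely supported $\tilde u$ with $\sum|\nabla\tilde u|^2\le CQ/n$. The Green function of $Z^3$ is at most $C/(1+|x-y|)$. Bounding the norm of a symmetric matrix by its row sums, we obtain for any multiset $S$
$$\sum_S\tilde u^2\le \frac{CQ}{n}\,\max_{x\in S}\sum_{y\in S}\frac1{1+|x-y|}.$$
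In case (i) the maximum is at most $ng^\eta+|S|(n/g)^{1/3}\le2ng^\eta$. For $j$ distinct points it is at most $Cj^{2/3}$. Now use $(f-c)^2\le2(f-u)^2+2\tilde u^2$. ∎

For switches $x,y$, let $P(x,y)$ be the number of edges from $x$ to $y$, divided by $D$. The row and column sums of $P$ are at most one. The next argument is a form of Nash's [11].

**4.2. [Lemma]** Suppose the state is regular within distance $g^{101}$ of $x$ and $y$, allowing $2g^\eta$ in (R4). Then $P^j(x,y)\le g^{-1/4}$ for $j\ge g^{7\eta}$.

*Proof.* Let $f\ge0$ be supported on switches within distance $g^3$ of $x$. Take $B=B(x,R)$ and $u$ from (R4). By (R1), $f$ vanishes at anchors occupying $g$ points of $B$, so $c^2\le Cg^{-1/3}Q$. Apply 4.1(i) to the $g^{1/3}$ largest values of $f$. Since the total energy is $2D\langle f,f-fP\rangle$, we get
$$\|f\|_2^2\le g^{3\eta}\langle f,f-fP\rangle+g^{-1/3}\|f\|_1^2 .$$

Put $\mu_i=P^i(x,\cdot)$ and $t=2g^{6\eta}$, and take $f=\mu_i+\dots+\mu_{i+t-1}$. The norms $\|\mu_i\|_2$ decrease, so $\|f\|_2^2\ge t\|\mu_{i+t}\|_2^2$. Also $\langle f,f-fP\rangle\le\|f\|_2\|\mu_i\|_2$. Hence
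$$\|\mu_{i+t}\|_2^2\le\tfrac12\|\mu_i\|_2^2+2tg^{-1/3}.$$
After $\log_2g$ repetitions the squared norm is at most $g^{-1/4}$. The same holds for the column of $y$, and the Cauchy–Schwarz inequality completes the proof. ∎

Call a graph *$j$-sparse* in a region if its edges there have diameter at most $\rho'$, its switches have degree at least $2D-1$, and every set $S$ of at most $j$ switches spans at most $D|S|/2$ edges. Call $G[U]$ *tame* in a region if its edges there have diameter at most $\rho'$, and every connected subgraph that avoids the holes and has at most $h$ edges has rank less than $m$.

A tame graph is $g^\kappa$-sparse. Indeed, a violating set contains a subgraph of minimum degree greater than $D/2$. In a breadth-first search of this subgraph the generations grow by a factor $D/4$ until $m$ non-tree edges have appeared. This happens by depth $h/(5m)+2$. Those edges and their paths to the root contradict tameness. The same search shows that girth greater than $h$ gives the bound on spanned edges for $j=g^{a/4}$.

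**4.3. [Lemma]** Let $H$ be $G[U]$, possibly with some vertices deleted, and suppose it is $j$-sparse within distance $g^3$ of a set $\Omega$. Assume either that $j=g^\kappa$, or that $j=g^{a/4}$ and $H$ has no hole in this neighborhood. Let the cube $B$ contain the $g^4$-neighborhood of $\Omega$. Given $f$ and $u$, there are numbers $c,t$ and a function $\varphi\ge0$, zero on holes, such that $|f-c|\le t+\varphi$ at the vertices of $H$ meeting $\Omega$, and
$$t^2\le Cg^\eta Q_B(f,u)/j,\qquad \sum\varphi^2\le 5E/D .$$
Here $E$ is the energy of $f$ on the edges of $H$ within distance $g^3$ of $\Omega$.

*Proof.* By 4.1 we can choose $t$ so that $|f-c|>t$ at no more than $j$ switches of $B$, and at no hole of $H$ within distance $g^3$ of $\Omega$. For the holes we use their pins and $\kappa<1/(3A)$.

Let $\varphi=|f-c|-t$ on those components of $\{|f-c|>t\}$ that meet $\Omega$, and let $\varphi=0$ elsewhere. These components and their edges lie within distance $g^3$ of $\Omega$, and $|\nabla\varphi|\le|\nabla f|$. Each level set $S$ of $\varphi$ has at least $(D-1)|S|$ boundary edges. Therefore
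$$(D-1)\sum\varphi^2\le\sum|\nabla(\varphi^2)|\le E^{1/2}\Big(4D\sum\varphi^2\Big)^{1/2}.\qquad∎$$

We next pass between local and weighted inequalities. Fix $z$ and radii with $R\le r$ and $rK^{30}\le r'\le R'$. Put
$$w(x)=\exp\big(-\operatorname{dist}(x,B(z,r'))/(rK)\big).$$
Let $Q_w$ be $Q_{B(z,5r')}$ with each term weighted by $w$. Let $L$ be $E_{B(z,6r')}$ with each edge weighted by $w$ at its starting point. Add to $L$ the term $e^{-K}f(x)^2$ for each vertex meeting $B(z,6r')$, other than the switches in $B(z,4r')$.

**4.4. [Lemma]** (i) Suppose that every point of $B(z,7r')$ satisfies $I(r,\lambda)$ and is within distance $g^3$ of an anchor. Then $\min_uQ_w(f,u)\le C\lambda L(f)$ for all $f$, and $L$ is positive definite.

(ii) Suppose $\lambda\le g$, and that for all $f$
$$\min_uQ_{B(z,r')}(f,u)\le\lambda\big(E_{B(z,2r')}(f)+e^{-K/2}\max f^2\big).$$
Then $I(r',2\lambda)$ holds at $z$.

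*Proof.* (i) Take a partition of unity $\chi_y$ of bounded overlap, with $\chi_y$ supported in $B(y,r/2)$ and $|\nabla\chi_y|\le C/r$. Let $u_y$ be supplied by $I(r,\lambda)$ at $y$, with value $Q_y$, and put $u=\sum\chi_yu_y$.

The only terms not bounded by convexity contain $(u_y-u_{y'})\nabla\chi_y$. Joining each point to a nearby anchor shows that $\sum(u_y-u_{y'})^2$, taken over the overlap of the supports, is at most $Cg^{12}(Q_y+Q_{y'})$. This suffices because $ng^{12}\le r^2$. Sum with the weights $w$, which are nearly constant over distances $Cr$.

If $L(f)=0$, then $f$ is constant on the anchors of $B(z,5r')$. The added terms then force $f=0$.

(ii) Apply the hypothesis to the indicator of a component of the graph formed by the edges in $B(z,2r')$. Then $Q$ is exponentially small in $K$, so all the anchors of $B(z,r')$ belong to one component. Given $f$, subtract its value at one of these anchors and replace it by zero off this component. Then $\max f^2\le g^{400}E_{B(z,2r')}(f)$. ∎

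The main estimate says that revealing settings costs very little in the Poincaré inequality.

**4.5. [Lemma]** Let $U$ be free and satisfy the hypotheses of 4.4(i), with $r'=rK^{30}$ and $\lambda\le g^{2\eta}$. Let $Y\subset U$ be chosen without using the settings in $U$. Remove the switches of $Y\cap B(z,4r')$ from $U$ in uniformly random order. Except with probability $g^{-3\beta}$, either one of the successive graphs fails to be tame in $B(z,7r')$, or $G[U\setminus Y]$ satisfies $I(r',\frac12\lambda K^{\eta/3})$ at $z$.

*Proof.* Let $L_i$ be the form $L$ after $i$ removals. Let $\Gamma_i$ be the Schur complement of $L_0$, obtained by minimizing over the values at the removed switches. Dropping anchors decreases $Q_w$, so $\min_uQ_w\le C\lambda\Gamma_i$ at every stage. Put
$$q=\lceil16\beta/(\eta\kappa)\rceil,\qquad \Phi_i=\operatorname{tr}(\Gamma_iL_i^{-1})^q .$$
Then $\Phi_0\le g^{400}$. Stop if tameness fails or if $\Phi_i>g^{4\beta}$. Until then
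$$\min_uQ_w\le C\lambda K^{\eta/4}L_i\le g^{3\eta}L_i. \tag{4.6}$$

Consider the removal of $v$, and write $L=L_i$. Ignoring loops at $v$, let $x_1,\dots,x_k$ and $y_1,\dots,y_k$ be the values of $f$ at the far ends of its incoming and outgoing edges. Define
$$T_v(f)=w(v)\min_c\Big(\sum(x_j-c)^2+\sum(y_j-c)^2\Big).$$
No switch occurs more than $m$ times among these ends. Lemma 4.3 and (4.6) therefore give
$$T_v\le\big(20m/D+O(g^{4\eta-\kappa})\big)L\le\delta L,\qquad\delta=30m/D .$$
Taking $c=f(v)$ shows also that $\sum_vT_v\le3L$.

The setting at $v$ joins these ends by a uniform bijection $\pi$. The sum $\sum(x_j-y_{\pi(j)})^2$ is at most twice the minimum in $T_v$. Its expectation is
$$\sum(x_j-\bar x)^2+\sum(y_j-\bar y)^2+k(\bar x-\bar y)^2,$$
which is at least that minimum. All the weights involved are within a factor $1\pm1/D$ of $w(v)$. Let $\Delta$ be the weighted energy of the new edges minus $(1+1/D)T_v$. Then
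$$-2T_v\le\Delta\le2T_v,\qquad \mathbb E\Delta\ge-2T_v/D .$$

Eliminating $v$ from $L+\Delta$ gives a form no larger than $L_{i+1}$. The inverse of a Schur complement is a principal submatrix of the inverse. Interlacing of eigenvalues thus gives $\Phi_{i+1}\le\operatorname{tr}(\Gamma_i(L+\Delta)^{-1})^q$.

Let $X$, $S_v$ and $H$ be obtained from $\Delta$, $T_v$ and $\Gamma_i$ by multiplying on both sides by $L^{-1/2}$. We can write $X=S_v^{1/2}X_0S_v^{1/2}$ with $\|X_0\|\le2$. Hence $\|X\|\le2\delta$ and $X^2\le4\delta S_v$. For large $D$,
$$\mathbb E(1+X)^{-q}\le1-q\,\mathbb EX+2q^2\,\mathbb EX^2\le1+Cq^2\delta S_v .$$

The Lieb–Thirring inequality [9] states that $\operatorname{tr}(HN)^q\le\operatorname{tr}(H^qN^q)$ for positive semidefinite $H,N$ and integers $q\geq1$. Apply it with $N=(1+X)^{-1}$, and average over the $j$ remaining choices of $v$. We obtain
$$\mathbb E\Phi_{i+1}\le(1+Cq^2\delta/j)\Phi_i .$$
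For large $D$ the product of these factors is at most $g$. By the maximal inequality for supermartingales, $\Phi$ exceeds $g^{4\beta}$ with probability at most $g^{401-4\beta}$.

If we never stop, (4.6) holds at the end. The edges in $B(z,2r')$ are then edges of $G[U\setminus Y]$, and all other edges have weight at most $e^{-K}$. Apply 4.4(ii). ∎

## 5. The Passage to a Larger Scale

Put $\ell=K\log^3g$ and $s=10m_0h$. A *step* from scale $g$ to scale $g'$ has three parts.

*Thinning.* Give the switches independent uniform marks in $[0,1]$. Let $W\subset V$ consist of those with marks at most $1/K$. An edge of $G[W]$ is *short* if it consists of fewer than $g^{8\eta}$ edges of $G[V]$, and *long* otherwise.

*Pruning.* In $G[W]$, repeatedly contract cycles that avoid the holes and have at most $2h$ edges, until none remains. Call the result $\hat G$. A vertex formed by contraction is a *cluster*, and an untouched switch is a *singleton*. Reveal the switches in clusters.

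*Filling.* A hole is *small* if it is covered by $3A$ cubes of side $g$ and is visited at most $g^{a/100}$ times. Fill a small hole if no cycle of $\hat G$ through it has between $2$ and $2h$ edges and includes a long edge. To fill it, let $Z^+$ be the set of vertices of $\hat G$ reachable from it by short edges, the hole included. Reveal the singletons in $Z^+$, and remove the hole and its pins from the state.

To make these rules local, each switch and each small hole computes $\hat G$ from the edges within distance $g^{10}$. The set of contracted edges is independent of the order of contraction and increases with the graph. Where all clusters have diameter at most $g^3$, as they will below, the local computations therefore agree with the contraction of one large box. No decision uses a setting in $W$, so the remaining switches are free.

**5.1. [Theorem]** Let a state at scale $g\ge n$ be regular throughout $B(z,g^{110})$, allowing $2g^\eta$ in (R4). Given this state:

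(i) the new state is regular at $z$, at scale $g'$, with probability at least $1-g^{-\beta}$;

(ii) a small hole containing $z$ is filled with probability at least $1-g^{-1/10}$.

We divide the proof into three lemmas, the first two under the hypotheses of the theorem. A *figure* in $G[U]$ is a subgraph with at most $s$ edges that is connected without passing through holes; some of its edges may end at holes. Its *trace* is the union of its edges, regarded as a subgraph of $G[V]$, with the holes deleted.

**5.2. [Lemma]** Let $U$ contain each $x\in V$ independently with probability $p_x\ge1/K$. Except with probability $g^{-3\beta}$, the following hold in $B(z,g^{107})$. Every succession of $\ell$ distinct edges of $G[V]$ along a path passes through $U\cup Z$. The trace of every figure has rank less than $m$.

In particular $G[U]$ is then tame there.

*Proof.* Such a succession avoiding $Z$ passes through at least $(\ell-1)/D$ distinct switches, which gives the first assertion.

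Suppose a trace has rank at least $m$. Grow it connectedly, following one edge of the figure at a time, and stop when the rank reaches $m$. At most $m$ switches have been reached when already present. Remove pendant trees, and regard these switches and the branch points as *nodes*. We obtain at most $3m$ nodes, joined by at most $4m$ disjoint *links* of length at most $s\ell$. At most $s+1$ interior switches of links belong to $U$. At each of the others, the setting joins the two edges of the link.

A multigraph with $v\le3m$ vertices and at least $1.1v$ edges has a cycle with at most $C\log m$ edges (the Moore bound [1]). By (R2), such a cycle of links contains a link of length at least $j_0=h/(C\log m)$. We can therefore delete $m/2$ links of this length, one after another, without losing connectedness.

Define a matrix $k$ on traversals of edges of $G[V]$. For a non-backtracking transition at a switch $x$, its entry is $p_x/(2D)$, with $(1-p_x)/D$ added if one of the two edges enters $x$ and the other leaves it. All other entries are zero. The interior switches of the links are distinct, so a given configuration occurs with probability at most $(2D)^{s+1}$ times the product of the entries of $k$ along its links.

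The row and column sums of $k$ are at most one, and its entries are at most $1/D$. By (R2), the entries of $k^{j-1}$ are at most $D^{1-j_0}$ for $j=j_0$, and hence for all $j\ge j_0$.

Sum first along a spanning tree that avoids the deleted links, and then over shapes and lengths. The total probability is at most
$$O(1)\,g^{400}(2D)^{s}(s\ell)^{4m}D^{-j_0m/2}\le g^{401+m_0-am/(C\log m)} .$$
This is sufficiently small when $m$ is large, independently of $D$. ∎

**5.3. [Lemma]** Except with probability $g^{-2\beta}$, the following hold for $G[W]$ throughout $B(z,g^{105})$.

(P1) Each point is within distance $\rho K$ of an anchor. Pieces of path meeting $W\cup Z$ at most at their ends have diameter at most $2\ell\rho$.

(P2) No figure avoiding the holes has rank at least $m$, or more than $m_1$ short edges, or $m_0$ long edges whose deletion leaves it connected.

(P3) $I(RK^{30},g^\eta K^{\eta/3})$ holds.

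*Proof.* A ball of radius $\rho K$ contains at least $K^3/C$ old anchors, so (P1) follows from 5.2 and the independence of the marks. The bound on rank also follows from 5.2.

For short edges, fix all the settings and explore a spanning tree of the figure, revealing marks as they are met. There are at most $(2eD)^j$ ways to prescribe a rooted tree of $j$ edges by the edge ends it uses. Each tree edge ends at a new member of $W$, and does so after fewer than $g^{8\eta}$ steps with conditional probability at most $K^{-1/2}$. Fewer than $m$ edges lie outside the tree. The probability of a violation is thus at most $g^{401}(4eD)^sK^{-(m_1-m)/2}$, which is small enough for large $m_1$.

For long edges, fix $W$ instead. Prescribe a figure consisting of a forest and $j$ further edges with specified ends. Each tree is to be rooted at a given switch, or at a given edge end of a hole. We claim that
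$$\Pr(\text{it occurs, these } j\text{ edges are long, and the conclusions of 5.2 hold})\le g^{-j/5}. \tag{5.4}$$

Reveal the forest first. This determines the first and last $G[V]$-edges of each of the $j$ further edges. Every repeated passage through a switch outside $W$ raises the rank of the trace, so there are fewer than $m$ such passages. A particular route with $i$ edges therefore has conditional probability at most $(1-m/D)^{-m}D^{1-i}\le2D^{1-i}$. By 4.2, the sum over routes with $g^{8\eta}\le i\le\ell$ is at most $2\ell g^{-1/4}\le g^{-1/5}$. This proves (5.4).

Since $(2eD)^s\le g^{m_0/50}$, a union bound with $j=m_0$ finishes (P2).

For (P3), apply 4.5 at each point with $Y=V\setminus W$, removing switches in decreasing order of their marks. Consider the moment just before a switch $x$ with mark $p$ is removed. The remaining set is distributed as in 5.2, with probabilities $p$ or $1$, conditioned to contain $x$. The conditioning costs a factor at most $K$. The final set is covered by 5.2 directly. A union bound shows that all the successive graphs are tame with the required probability. ∎

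The third lemma uses only the properties just listed, whatever division into short and long edges is used in them.

**5.5. [Lemma]** Suppose a state with free set $W$ satisfies (P1)–(P3) and (R3), at scale $g$, throughout $B(z,g^{105})$. After pruning and filling, (R1), (R2) and (R4) hold at $z$ at scale $g'$, except with probability $g^{-2\beta}$.

*Proof.* The *expansion* of a subgraph of a partly contracted graph consists of its own edges and the edges already contracted into its vertices. We claim that throughout the contraction, every connected subgraph that avoids the holes and has at most $2h$ edges has an expansion of at most $s/3$ edges.

Assume inductively that every cluster has at most $s/3$ edges, and build the subgraph one edge at a time. A first violation would have at most $s$ edges, so (P2) applies to it. Suppose $j$ of its contracted cycles contain a long edge. Deleting one long edge from each preserves connectedness, so $j<m_0$. The other contracted cycles have at most $m_1$ edges in all. The expansion thus has at most
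$$2h(j+1)+m_1\le s/3 \tag{5.6}$$
edges, and there is no violation. This also bounds the next cluster, and the claim follows.

Each cluster contributes to the rank, so such a subgraph contains fewer than $m$ clusters. In $\hat G$ it is a tree. We deduce:

(∗) A connected subgraph of $\hat G$ that avoids the holes and has at most $3h/2$ singletons is a tree with fewer than $m$ clusters. Its expansion is a figure.

For otherwise it would contain a subtree with $2h$ edges, and hence too many clusters.

Let $H$ be the graph after pruning. By (∗), $H$ has no cycle of at most $h'$ edges avoiding the holes. Every graph between $G[W]$ and $H$ is tame, since a connected subgraph with at most $h$ edges lifts into a figure of at least the same rank.

*Girth after filling.* Consider a filled hole. By (P2), every vertex of $Z^+$ is joined to it by at most $m_1+1$ short edges. No trail in $\hat G$ can leave $Z^+$ and return after at most $h'$ singletons. Its first edge would be long, and by (∗) it would combine with short edges of $Z^+$ into a cycle of at most $2h$ edges. Pruning excludes this cycle if it avoids the hole, and the filling rule excludes it otherwise.

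Different holes are too far apart to lie on one such trail. This proves (R2). It also shows that each remaining switch has at most one edge of $H$ to $Z^+$. The set $S$ of switches having such an edge has size at most $g^{a/100}(\log g)^{O(1)}\le g^{a/50}$.

*Distances.* By (∗), a piece of path passing only through clusters has diameter at most $2(s+2)\ell\rho$. A piece that also passes through $Z^+$ stays within distance $\rho K(\log g)^{O(1)}$ of the $3A$ cubes covering the hole. In both cases its diameter is at most $\rho'=\rho K^2$.

A ball of radius $\rho'/2$ either meets an unfilled hole, and so has a pin nearby, or contains a ball of radius $\rho K^{3/2}$ that misses $Z$. In the second case there is a switch of $W$ near the center of the smaller ball. A cluster has rank less than $m$, and therefore degree at least three in $\hat G$. By (∗) there is a singleton within $m$ steps of this switch, and it survives. This proves (R1).

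*Energy.* By 4.5 and (P3), with the required probability $H$ satisfies $I(RK^{60},\lambda)$ throughout $B(z,7R')$, where $\lambda=g^\eta K^{2\eta/3}$. Form $Q_w$ and $L$ for $H$ with $r=RK^{60}$ and $r'=R'$.

Let $f$ be given on the new vertices that meet $B(z,2R')$. Extend it to $H$ by zero, except that on $Z^+$, for each filled hole meeting $B(z,3R')$, it takes its mean value over $S$. Choose $u$ by 4.4(i).

Apply 4.3 to $H\setminus Z^+$, with $\Omega=S$, $j=g^{a/4}$ and a cube $B$ of radius $O(g^5)$. The energy of the edges from $S$ to $Z^+$ is at most
$$\sum_S(f-c)^2\le E+g^{-a/5}Q_B,$$
where $E$ involves only nearby edges that do not meet $Z^+$. For different holes these sets of edges are disjoint, and the cubes have bounded overlap.

Let $L^\circ$ be $L$ without the edges meeting the sets $Z^+$. Summing with weights gives
$$L\le3L^\circ+g^{-a/6}Q_w\le3L^\circ+L/2 .$$
Hence $Q_w\le C\lambda L^\circ$. The edges of $L^\circ$ in $B(z,2R')$ are edges of the new graph, so 4.4(ii) gives (R4). ∎

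*Proof of 5.1.* The new ball in (R3) is covered by $CK$ old ones. It contains on average at most $Cng^\eta$ members of $W$, and Chernoff's bound gives (R3) at scale $g'$. With 5.3 and 5.5 this proves (i).

Suppose a small hole is not filled, although the conclusions of 5.2 and 5.3 hold. Expand an offending cycle, and let $j$ be as in (5.6). Mark one long edge of this cycle, and one in each of the $j$ contracted cycles containing a long edge. The unmarked edges contain a spanning forest rooted at the two edge ends at the hole. By (5.4), the probability is at most
$$4g^{a/50}\sum_{j<m_0}(2eD)^{3h(j+1)}(\log g)^{O(1)}g^{-(j+1)/5}\le\tfrac12 g^{-1/10}.$$
This proves (ii). ∎

## 6. The Proof of the Criterion

We group the steps into *stages*. A stage begins at a scale $g$ with $Z=\emptyset$, and ends at the last scale $g_*$ not exceeding $g^A$. We show inductively that at the beginning of each stage
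$$\Pr(\text{the state is not regular at }z)\le g^{-1000A}\quad\text{for all }z. \tag{6.1}$$

Let $X$ be the set of irregular points, and let $Z$ be its $2R$-neighborhood. Take as pins the points of $X$ and the positions of the free switches in $Z$, and reveal those switches. Every point is now within distance $\rho$ of an anchor. Since $Z$ is a union of cubes of radius $2R$, each of its points has a pin within distance $3\rho$, and at least $g$ pins within distance $g^3$. The requirements on pins therefore hold throughout the stage.

The resulting state is regular everywhere, with $2g^\eta$ in (R4). If $B(z,R)$ meets $X$, it lies in a hole and we take $u$ constant. Otherwise we use the old inequality, noting that cutting an edge at a hole decreases its energy by a factor of at most two.

Now perform the steps, and at the end discard what remains of $Z$. All the rules are local. Regularity at $z$ at the beginning of a stage depends only on the independent variables and marks within distance $g^{101}$.

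Fix $z$, and consider three kinds of failure.

1. The ball $B(z,g_*^{120})$ contains $3A$ points of $X$ at mutual distances greater than $g^{110}$. By (6.1) and independence, this has probability at most $g_*^{-1500A}$.

2. Some step fails to give regularity throughout a ball about $z$, whose radius begins at $g_*^{120}$ and shrinks by $g_i^{110}$ at the step from scale $g_i$. By 5.1(i), this has probability $O(g^{400A-\beta})\le g_*^{-1500A}$.

3. Neither of these occurs, but some point of $Z\cap B(z,g_*^{110})$ is never filled. In the last $1/\kappa$ steps the scale is at least $g^{A/10}$. The hole of this point is covered by $3A$ cubes of radius $2g^{110}$ and is visited at most $g^{340}$ times, so it is small. By 5.1(ii), the probability is at most $g_*^{400-1/(100\kappa)}\le g_*^{-1500A}$.

In the absence of all three, the final state is regular at $z$. This proves (6.1) at scale $g_*$.

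Finally, follow a path leaving the switch of $V_0$ nearest the origin. If it is a loop, repeated thinning almost surely deprives it of all its free switches. We estimate the probability that this happens at scale $g_i$.

By (6.1) and the preceding estimates, outside an event of probability $1/g_i$ there is no hole within distance $g_i^{110}$ of the origin, and the conclusions of Section 5 hold at the origin. The creation of holes then removes no switch near the origin. By 5.2 and (∗), a loop losing its last free switch in this step has at most $s\ell$ edges in the old graph $G[V]$.

Until it first repeats a switch, the path is a Markov chain with matrix $P$. By (R2), no switch can recur after $h$ or fewer steps, and the entries of $P^j$ are at most $D^{1-h/2}$ for $j>h$. The probability of a repetition within $s\ell$ steps is therefore at most
$$(s\ell+1)^2D^{1-h/2}\le g_i^{-a/10}.$$
Since $g_i=n^{(1+\kappa)^i}$, the sum of all these probabilities is less than $1/2$. Theorem 3.3 follows. ∎

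## 7. Application to Integer Labels

### The subdivision

Let $M$ be a large multiple of six, and divide each edge of $T$ into $M$ equal parts. In each triangle of $T$, draw $10M^2$ concentric reduced copies of its boundary cycle. Join corresponding vertices of successive cycles, and cut the resulting quadrilaterals by diagonals. Cut the innermost triangle along a median, and cone its two halves from interior points $v$ and $v^*$. Call this triangulated disc $\Delta$.

On one side of $\Delta$ we build a thin *lens*, by the device known in mesh generation as tent pitching. To *raise* an interior vertex $y$ of the current surface, place a new vertex $y'$ slightly above it and add the tetrahedra $[y,y',e]$, where $e$ runs over the edges of its link. The new top surface is again a copy of $\Delta$. A *sweep* raises every interior vertex once, in a fixed order. The lens consists of a large number of sweeps, to be chosen below.

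If the heights are small enough, the remainder of each tetrahedron of $T$ can be coned from its barycenter. Making all choices periodically gives the subdivision $T'$.

All the surfaces in a lens have the same boundary, and hence the same flux $k$. However many sweeps there are, at least $|k|$ curves must cross the lens. We show that it shuffles them completely.

**7.1. [Lemma]** Fix boundary labels with $3\le|k|\le M/2$. They extend to a labelling $\alpha$ of $\Delta$ with exactly $|k|$ doors, such that every permutation of these doors is induced by some labelled sequence of sweeps from $\alpha$ to $\alpha$.

*Proof.* By symmetry let $k>0$. Lift the labels on a cycle to an integer height function with steps in $\{-1,0,1\}$, which gains $3k$ in one circuit.

Any two such functions $H,H'$ are joined, modulo 3, by at most $10M^2$ moves that raise one vertex by one. To see this, shift $H'$ by a multiple of three so that $0\le H'-H\le3M+2$. Start at a vertex where $H<H'$, and move to a lower neighbor for as long as possible. The inequality $H<H'$ persists, and the descent ends because $k<M$. The vertex reached can be raised.

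There is no door between successive cycles that agree or differ by one move. We can therefore give the innermost cycle any labelling of flux $k$, with no doors outside it.

For $j\in\{2,k-1,k\}$, choose there a nondecreasing height that gains $3j$ around the half containing $v$ and $3(k-j)$ around the other half. Give the label $0$ to $v$, $v^*$ and the ends of the median. The resulting labelling $\alpha_j$ has exactly $k$ doors, of which $j$ contain $v$.

In three sweeps, change the label of $v$ from $0$ to $1$, then to $2$, then to $0$, repeating all other labels. A curve entering at a link edge labelled $(1,2)$ moves to the next edge labelled $(2,0)$, then to the next $(0,1)$, and then to the next $(1,2)$. The other doors are fixed. We have induced a $j$-cycle.

Any sequence of sweeps between labellings with exactly $k$ doors induces a bijection, because all the bottom doors lead in and all the top doors lead out. One sweep can change any $\alpha_j$ into any other. The permutations induced from $\alpha=\alpha_k$ to itself are closed under composition, so they form a group. Passing to $\alpha_j$ and back, with and without the $j$-cycle, shows that this group contains a conjugate of that cycle.

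The group thus contains a $k$-cycle and a $(k-1)$-cycle, and is doubly transitive. Since it also contains a transposition, it is the symmetric group. ∎

Divide the lens into blocks of equally many sweeps. For each boundary labelling as in 7.1 and each permutation, fix one labelling of a block that induces this permutation and has $\alpha$ as its first and last sweep. Repeated sweeps make the lengths equal.

Call a block *active* if it has one of these labellings and an auxiliary coin succeeds, the coin being chosen to make the $|k|!$ possibilities equally likely. Given the boundary labels, the blocks are active independently, with probability bounded below in terms of $M$ and $p_0$. Take so many blocks that one is active with probability at least $1-1/M$.

The part of the first active block between its two copies of $\alpha$ is the *mixer* of the face. Given their locations and all the labels outside them, the mixers carry independent uniform permutations.

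### Good tetrahedra

Put $n=\sqrt M\log^2M$ and $\theta=\eta/10$. Constants in $O(\cdot)$ may now depend also on $T$ and $p_0$. The mixers, together with the faces of $T$ that have no mixer, divide space into *chambers*, one for each tetrahedron of $T$.

Assign the faces periodically to nearby lattice points, and record each solution curve by its successive passages between chambers. Each face has $O(M^3)$ triangles, so this is a path system in the sense of 3.1.

Call a tetrahedron of $T$ *good* if:

1. each of its faces has a mixer, and flux of absolute value at most $\sqrt M\log M$;
2. every proper nonempty set of its faces has net outward flux of absolute value at least $n^{1-\theta}$.

For any such set of faces, some edge of the tetrahedron lies on exactly one of them. Condition on every third label along this edge and on all labels off it. The sum of increments along the edge then has $M/3$ independent integer terms, none with an atom larger than $1-p_0^2$. By the Kolmogorov–Rogozin inequality [12], such a sum has all its atoms of size $O(M^{-1/2})$.

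The increments are also bounded, have mean zero, and are independent on disjoint edges, so Hoeffding's inequality gives the upper bound on the flux. A tetrahedron is therefore good with probability at least $1-n^{-\theta/2}$. These events have bounded range of dependence.

For $z\in Z^3$, let $N(z)$ be the set of tetrahedra meeting the open ball of radius two about $z$. It is connected through faces. Call $z$ *sound* if every member of $N(z)$ is good. If $z$ lies in a connected set of at least $\log n$ sound points, we *keep* the tetrahedra of $N(z)$ and their mixers.

Except with probability $n^{-3\beta}$, a cube of radius $\log^2n$ contains only $O(1)$ unsound points. By the isoperimetric inequality in a cube, all but $O(1)$ of its points then lie in one sound component. Consequently, in the middle half of the cube, all but $O(1)$ tetrahedra are kept, and the kept ones are joined by chains of kept tetrahedra of length $(\log n)^{O(1)}$.

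Represent the permutation of a kept mixer, carrying $k$ curves, as a product of three independent factors:

1. a uniform assignment of its incoming curves to $k$ slots;
2. uniform permutations within $\lfloor k/D\rfloor$ groups of $D$ slots, the *spare* slots being fixed;
3. a uniform assignment of the slots to its outgoing curves.

The groups are our switches. They form a free set $W$, with at most $n$ at any lattice point.

### Verification of the criterion

Let $g$ be defined by $g^{1+\kappa}=n$, and regard every edge of $G[W]$ as long. We check the hypotheses of 5.5 with $Z=\emptyset$. Each will hold except with probability $g^{-2\beta}$. Condition (R3) is immediate, both at scale $g$ and at scale $n$.

For (P1), anchors are present within distance $O(\log^2n)$ of each point. A piece of path of diameter $n$ crosses at least $\sqrt n$ distinct kept mixers. At each first crossing it avoids the switches with conditional probability at most $Dn^{\theta-1}$.

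For (P2), reveal a spanning tree of a figure and then $m_0$ further edges. Only $O(\log n)$ slots are revealed in any mixer. A further edge can reach its prescribed end only if its next slot is either the prescribed one or a spare one. This has conditional probability at most $n^{-1/2}$. The union bound used in 5.3 shows that every figure has rank less than $m_0$, which implies (P2).

For (P3) we need one more lemma. For a kept tetrahedron $\tau$, let $H_\tau$ be the graph on the switches of its four mixers, whose edges are the curves joining them through its chamber.

**7.2. [Lemma]** Except with probability $n^{-3\beta}$, every set $S$ of vertices of $H_\tau$ has at least $n^{-2\theta}\min(|S|,|S^c|)$ boundary edges.

*Proof.* Let mixer $i$ have $n_i$ switches, of which $t_i$ are on the minority side of the partition $(S,S^c)$. Suppose first that some $t_i$ is positive. Choose $i$ to maximize $N=\binom{n_i}{t_i}$, and write $t=t_i$. Replacing $S$ by its complement, assume that $S$ is the minority in this mixer. Note that $N\ge\max(2^t,\sqrt n)$.

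Condition on the assignments in the other three mixers. Among the $k$ curves joining mixer $i$ to them, let $\mathcal A$ consist of those whose other end is in $S$ or in a spare slot. If $S$ has fewer than $t$ boundary edges, then $|\mathcal A|\le Dt+t+4D$. Moreover, all but $t$ of the $Dt$ curves assigned to $S$ in mixer $i$ belong to $\mathcal A$. The probability of this is at most
$$\binom{Dt+t+4D}{2t+4D}\binom kt\Big/\binom k{Dt}\le(CD)^{3t}(CDt)^{4D}N^{1-D}\le N^{-D/2}.$$

There are at most $16N^4$ sets with given $t_1,\dots,t_4$. For large $D$, a union bound shows that with the stated probability every $S$ has at least $t$ boundary edges. Since $2^{t_j}\le N\le n^t$, this number is at least $\max_jt_j/\log_2n$.

If the four mixers have the same majority, then $\min(|S|,|S^c|)\le\sum t_j$, and we are done. Otherwise, since $\tau$ is good, at least $n^{1-\theta}$ curves join mixers with opposite majorities. All but $D\sum t_j+4D$ of these are boundary edges. Together with the preceding bound, this gives at least $n^{1-\theta}/O(\log n)$ boundary edges, which suffices. ∎

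Let $f_\tau$ and $E_\tau$ be the mean and energy of $f$ on $H_\tau$. Apply the level set argument of 4.3 to the positive and negative parts of $f$ minus a median. By 7.2,
$$\sum_{H_\tau}(f-f_\tau)^2\le O(n^{4\theta})E_\tau .$$
Adjacent kept tetrahedra share at least $n^{1-\theta}/(2D)$ switches, so
$$n(f_\tau-f_{\tau'})^2\le O(n^{5\theta})(E_\tau+E_{\tau'}).$$
Let $u(z)=f_\tau$ for a nearest kept tetrahedron $\tau$. Summing along the chains described above gives $I(r,n^{6\theta})$ for $r=RK^{30}$. Since $n^{6\theta}\le g^\eta$, this proves (P3).

By 5.5, pruning $W$ gives a free set $V_0$ that is regular at scale $n$, at each point, with probability at least $1-g^{-\beta}\ge1-n^{-1000A}$. Its construction uses only labels and auxiliary variables within distance $n^{100}$. Theorem 3.3 therefore gives an infinite solution path with probability at least $1/2$.

The existence of such a path is a translation invariant event of the independent labels, so its probability is one. Some triangle of $T'$ then has a positive probability of being a door on an infinite path, and the ergodic theorem gives positive density. This proves Theorem 2.1. ∎
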